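# Exact Conditioning on $d$ Polynomial Moments over a Regular Partition: A Worst-Case Threshold at $2^d$

Claude

*Autonomous unpublished manuscript*

## Abstract

Polson and Zantedeschi condition an independent sample on its empirical moments over a finite partition, and show that a block of the sample approaches independent sampling from the Kullback–Leibler projection. Their constants depend on the partition. We determine how far this result can be made uniform for the first $d$ moments on $k$ equal cells of the unit interval. Take the uniform reference law, $k\ge Cd^7$, and a sample size $n\ge d^4$ tending to infinity. Uniformly over exactly feasible targets whose projection is within a factor two of uniform, a block of size $m$ approaches the product law if and only if $m=o\{\min(n^2/4^d,\,n/\sqrt d)\}$. The number of cells does not enter. In the worst case, even one observation requires $n/2^d\to\infty$. The obstruction is the 2-adic congruence of the Hilbert–Kamke problem, and the main work is to show that no other arithmetic obstruction is of larger order. We also construct refining partitions along which, at a fixed sample size exponential in $d$, the predictive law stays far from a reference law that already satisfies the constraints.

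## 1 Introduction

Polson and Zantedeschi (2025a) turn moment restrictions into a predictive model. They draw $n$ observations from a reference law, record their cells in a finite partition, condition on the empirical moments, and keep $m$ of the labels. They call the partition a chart, and they call convergence of the block law to the product of the information projection collapse. Their sharper theorem conditions on the moments exactly. Its bound involves a reduced Hessian and an unspecified chart constant. As the main limitation of their work, they identify the lack of a theory in which the chart and the block grow together.

We ask what such a theory can say for the moments $x,\dots,x^d$ on $k$ equal cells of $[0,1)$, with the uniform reference law. The cell moments are rational, and for targets near the reference law the reduced Hessian is nearly a multiple of the identity. The geometry therefore suggests no difficulty.

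The answer is governed by the critical block size
$$
m^*=\min\Bigl(\frac{n^2}{4^d},\ \frac n{\sqrt d}\Bigr).\tag{1}
$$
Suppose that $k\ge Cd^7$, $n\ge d^4$ and $n\to\infty$. Consider the largest total-variation error over exactly feasible targets whose projection is within a factor two of uniform. This error tends to zero if and only if $m/m^*\to0$. For large $d$ and $n\le4^d/\sqrt d$, it has exact order $\min(1,2^d\sqrt m/n)$ (Corollary 1). Uniformity in the number of cells thus costs nothing, even when cells vastly outnumber observations. Uniformity in the number of moments costs an exponential factor.

The exponential factor comes from a congruence. The first $d$ power sums of the labels determine the number of odd labels modulo $2^d$. Exact conditioning can therefore displace that number by an amount of order $2^d$, however fine the cells. For suitable refining partitions and sample sizes, this happens even when the target is the moment vector of the reference law (Theorem 3).

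The matching upper bound is harder. For $2^d\ll n\ll4^d$ the congruence can exclude every type in the usual Gaussian range, so Gaussian localization is unavailable. We add $O(d)$ statistics to the moments and prove local bounds for the enlarged vector at sample sizes below $2^d$. We then locate a feasible value of that vector at distance $O(2^d)$ from its mean.

The probabilistic background is Gibbs conditioning (van Campenhout and Cover, 1981; Csiszár, 1984). For a fixed regular law and a fixed statistic, Diaconis and Freedman (1988) obtain the sharp order $m/n$, and Dembo and Zeitouni (1996) treat growing blocks. Cattiaux and Gozlan (2007) and Polson and Zantedeschi (2025b) treat shrinking windows. These results do not give the dependence on $k$ and $d$ under exact conditioning. Our Fourier argument follows the pattern of Barvinok and Hartigan (2010) and Kuperberg, Lovett and Peled (2017). The main theorem of the latter paper needs a transitive symmetry. It also needs a sample size exceeding the squared $\ell_1$ bound on an integer spanning set of the tangent space, which here is at least $4^d$.

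The closest work is on the Hilbert–Kamke problem of representing $d$ integers as the power sums of $n$ summands. The congruence modulo $2^d$ belongs to that literature. Arkhipov (1985) showed that $2^{d+o(d)}$ summands are necessary and sufficient, and Mit'kin (1988) found the exact number for $d\ge12$. Wooley (2022) gives the asymptotic count of representations for $n\ge d(d+1)$. Those results concern existence and counting as the range of the summands tends to infinity. Here we control the distribution of a block of summands, to within constant factors in the threshold, for every range $k\ge Cd^7$.

Section 2 sets up the problem. Section 3 gives the upper and lower bounds, §4 treats refinement, and §5 discusses what remains open. Longer proofs are in the Appendix, which begins with a table of notation.

## 2 The Polynomial Moment Problem

### 2.1 Regular-Partition Realization

Let $h(x)=(x,\dots,x^d)$. Divide $[0,1)$ into the cells $[j/k,(j+1)/k)$, where $j\in[k]=\{0,\dots,k-1\}$ and $k>d$. The reference law $Q$ has a positive density that is constant on each cell. We write $q$ for its cell law and $u$ for the uniform cell law.

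The average of $x^i$ over cell $j$ is a rational polynomial in $j$ of degree exactly $i$. Together with the constants, these averages span the space $\mathcal P$ of polynomials of degree at most $d$. Fix a target $\alpha$ interior to the convex hull of the cell averages of $h$, and let $p$ be the information projection of $q$. Then $\log(p/q)\in\mathcal P$.

Write $\nu[f]=\sum_j\nu_jf(j)$. For labels $Z_1,\dots,Z_n$, the exact moment event is
$$
E=\Bigl\{\sum_{l=1}^nf(Z_l)=n\,p[f]\ \text{ for all }f\in\mathcal P\Bigr\}.
$$
The target is *feasible* if $E$ is nonempty. The likelihood ratio of $p^{\otimes n}$ to $q^{\otimes n}$ is constant on $E$, so we may draw the labels independently from $p$. The predictive law $\mu_{n,m}$ is the law of $(Z_1,\dots,Z_m)$ given $E$.

**Definition 1** (Balance and compatibility). A cell law $p$ is *$b$-balanced* if $1/b\le kp_j\le b$ for all $j$. The sample size $n$ is *compatible* with $p$ if $n\sum_jp_j\binom ji$ is an integer for $1\le i\le d$.

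Compatibility is necessary for feasibility.

### 2.2 Hidden Congruences

Identify a finitely supported vector $\nu$ with the polynomial $\sum_{j\ge0}\nu_jx^j$. Its Taylor coefficients at $1$ are $\sum_j\nu_j\binom ji$. Hence $\nu$ annihilates $\mathcal P$ exactly when it is divisible by $(1-x)^{d+1}$. The next lemma is classical; it is a form of Fleck's congruence.

**Lemma 1** (Residue counts). *Let $\ell$ be prime. The number of labels in a given residue class modulo $\ell$ is constant on $E$ modulo $\ell^{\lfloor d/(\ell-1)\rfloor}$. In particular, the number $O$ of odd labels is constant on $E$ modulo $2^d$.*

*Proof.* Two count vectors in $E$ differ by an element of $(1-x)^{d+1}\mathbb Z[x]$. We have $(1-x)^{\ell-1}=1+x+\dots+x^{\ell-1}+\ell G$ for some $G\in\mathbb Z[x]$. Thus $(1-x)^\ell\equiv\ell G(1-x)$ modulo $1-x^\ell$. By iteration, $(1-x)^{1+s(\ell-1)}$ is divisible by $\ell^s$ in $\mathbb Z[x]/(1-x^\ell)$. The coefficients of a count vector in this ring are its residue counts. $\square$

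**Remark 1** (A small example). Take $Q$ uniform, $\alpha_i=1/(i+1)$, $d=3$, $k=17$ and $n=7$. Then $p=u$. The labels $0,4,6,8,10,12,16$ have mean $8$, variance $24$ and third central moment $0$, as does $u$. By Lemma 1, every feasible sample consists of even labels. The predictive law gives no mass to the eight odd cells.

## 3 Predictive Thresholds

### 3.1 The Enlarged Statistic

Erdős and Szekeres (1959) proved that for every $\gamma>1$ there are positive integers $a_1,\dots,a_M$ with $\max_{|z|=1}\prod_{i\le M}|1-z^{a_i}|\le\gamma^M$. Fix such integers, extend the sequence periodically, and let $W$ be an even common multiple of them. Except in Theorem 3, we take $\gamma=5/4$ and make this choice once and for all. Note that $\gamma^3<2$. Put
$$
P_0=(1-x^W)(1-x)^d,\qquad P_1=(1-x^W)\prod_{i=1}^d(1-x^{a_i}),\qquad P_2=(1-x^W)^{d+1}.
$$
Let $T$ be the shift $Tf(j)=f(j+1)$, and let $\mathcal V_i$ be the space of $f:\mathbb Z\to\mathbb R$ with $P_i(T)f=0$. Then $\mathcal P\subset\mathcal V_0\subset\mathcal V_1\subset\mathcal V_2$. The space $\mathcal V_0$ is the sum of $\mathcal P$ and the $W$-periodic functions. The space $\mathcal V_2$ consists of the functions that are polynomials of degree at most $d$ on each class modulo $W$.

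Positive constants $c,C$ depend only on $b$ and the choices just made. The *standing conditions* are
$$
k\ge C_0d^7,\qquad n\ge C_0\gamma^{3d},\tag{2}
$$
with $C_0$ sufficiently large in terms of the same quantities. They imply that $n$ is large and $d=O(\log n)$.

Let $\langle y\rangle$ be the distance from $y$ to $\mathbb Z$, and set
$$
\delta_1=\frac{c}{d\gamma^d},\qquad \delta_0=\min\Bigl(\delta_1,\frac{ck}{d^32^d}\Bigr),
$$
with $c$ sufficiently small.

**Lemma 2** (Nearly integer functions). *Let $k\ge C_0d^7$ and $i\in\{0,1\}$. If $f\in\mathcal V_i$ and $u[\langle f\rangle^2]\le\delta_i^2$, then there is $g\in\mathcal V_i$ such that $f-g$ is integer-valued and $|g|=\langle f\rangle$ on $[k]$.*

For large $d$ the corresponding statement for $\mathcal P$ at scale $\delta_1$ is false, because $2^{-d}\mathbf 1\{j\text{ odd}\}$ is congruent modulo one to a member of $\mathcal P$. This is the reason for enlarging the space. The proof, in §A1, constructs $g$ on a short interval and extends it one point at a time.

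Put $\mathcal V=\mathcal V_0$ if $n\ge4^d/d^4$ or $k>2^d$, and $\mathcal V=\mathcal V_1$ otherwise. Let $r+1=\dim\mathcal V\le W(d+1)$. Define $F=(f_1,\dots,f_r)$ by $f_i\in\mathcal V$ and $f_i(j)=\mathbf 1\{i=j\}$ for $0\le j\le r$. The extreme coefficients of $P_0$ and $P_1$ are $\pm1$, so $F$ takes values in $\mathbb Z^r$. Every $f\in\mathcal V$ equals $f(0)+\theta\cdot F$ for a unique $\theta\in\mathbb R^r$, and $\theta\cdot F$ is integer-valued exactly when $\theta\in\mathbb Z^r$.

Write
$$
Y_t=\sum_{l\le t}F(Z_l),\qquad\Sigma=\operatorname{Cov}_pF,\qquad G_t=(2\pi t)^{-r/2}(\det\Sigma)^{-1/2}.
$$
Finally, let $R=n^{1/10}$ and $H(s)=\{s^2-(s-R)_+^2\}/2$.

**Lemma 3** (Local bounds). *Assume (2), and let $p$ be $b$-balanced. For $n/2\le t\le n$ and $y\in\mathbb Z^r$, put $w=(t\Sigma)^{-1/2}(y-t\,p[F])$. Then*
$$
\mathbb P(Y_t=y)\le CG_te^{-H(|w|)},
$$
*and, if $|w|\le R$,*
$$
\mathbb P(Y_t=y)\ge cG_te^{-|w|^2/2}.
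$$
*If $k\le2^d$, then also $\det\Sigma\le e^{Cd^3}$.*

The proof, in §A2, uses Lemma 2 to bound the characteristic function away from the origin. Vinogradov's mean value theorem supplies uniformity for $k>2^d$.

### 3.2 Arithmetic Corrections

The mean of $Y_n$ need not be a lattice point, even for compatible $n$. We measure how far it must be moved.

**Definition 2** (Correction). A *correction of size $\rho$* for $(n,p)$ is a real vector $v$ on $[k]$ such that $|v_j|\le\rho/k$ for all $j$, $v$ annihilates $\mathcal P$, and $(np+v)[f]\in\mathbb Z$ for every integer-valued $f\in\mathcal V_2$.

Write $p_{\rm o}$ for the mass that $p$ gives to the odd labels.

**Lemma 4** (Existence of corrections). *If $k\ge C_0d^7$ and $n$ is compatible with $p$, then there is a correction of size $16W^22^d$.*

**Lemma 5** (Displaced targets). *Let $Q$ be uniform, $k\ge C_0d^7$, $n\ge C_0d^3$ and $0\le\rho\le n/2$. There is a sample of size $n$ whose cell moments, taken as the target, have a projection with $\max_j|kp_j-1|\le Cd^3/n$. If $\rho\ge C_0d^3$, then in addition $(n,p)$ has a correction of size $2\rho$, and the number $O_0$ of odd labels in the sample satisfies $\rho/4\le O_0-np_{\rm o}\le\rho$.*

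Both lemmas are proved by rounding in §A3. The next result, proved in §A4, converts a correction into predictive bounds.

**Proposition 1** (Cost of a correction). *Assume (2). Let $p$ be $b$-balanced, and suppose that $(n,p)$ has a correction of size $\rho\le\min\{n/(2b),16W^22^d\}$. Then $E$ is nonempty, and:*

*(i) for $m\le n/2$, $\ \mu_{n,m}\le e^Kp^{\otimes m}$ with $K=C(\rho^2/n+d^3+d\log n)$;*

*(ii) if $n\ge4^d/d^4$ and $m=\lfloor n/(2\sqrt d)\rfloor$, then $D_{\rm KL}(\mu_{n,m}\|p^{\otimes m})\le C(1+m\rho^2/n^2)$;*

*(iii) $\mathbb E\{(O-np_{\rm o})^2\mid E\}\le C(\rho^2+n+4^d/d)$.*

### 3.3 Main Results

**Theorem 1** (Collapse uniformly in the chart). *For each $b\ge1$ there is $C_b$ with the following property. Let $k\ge C_bd^7$ and $n\ge C_b2^d$. If $p$ is $b$-balanced and $n$ is compatible with $p$, then the target is feasible and*
$$
D_{\rm KL}(\mu_{n,m}\|p^{\otimes m})\le C_b\,m\Bigl(\frac{4^d}{n^2}+\frac{\sqrt d}n\Bigr),\qquad1\le m\le\frac n{2\sqrt d}.
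$$

*Proof.* By Lemma 4, Proposition 1 applies with $\rho=16W^22^d$. As in Csiszár (1984), exchangeability and superadditivity of relative entropy with respect to a product law give
$$
D_{\rm KL}(\mu_{n,m}\|p^{\otimes m})\le\lfloor m_0/m\rfloor^{-1}D_{\rm KL}(\mu_{n,m_0}\|p^{\otimes m_0}),\qquad m\le m_0.\tag{3}
$$
If $n<4^d/d^4$, then $K\le C4^d/n$, and we use part (i) with $m_0=\lfloor n/2\rfloor$. Otherwise we use part (ii) with $m_0=\lfloor n/(2\sqrt d)\rfloor$. $\square$

By Pinsker's inequality, if $k\ge C_bd^7$, every feasible target with a $b$-balanced projection satisfies
$$
\|\mu_{n,m}-p^{\otimes m}\|_{\rm TV}\le C(m/m^*)^{1/2},\qquad1\le m\le n.\tag{4}
$$
For $n$ and $m$ outside the range of Theorem 1, the ratio $m/m^*$ is bounded below and (4) is trivial.

**Theorem 2** (Lower bounds). *There are absolute constants $c,C>0$ such that the following hold when $Q$ is uniform and $k\ge Cd^7$.*

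*(i) If $d\ge C$ and $d^4\le n\le c4^d$, there is a feasible target with $\max_j|kp_j-1|\le d^4/(10n)$ such that*
$$
\|\mu_{n,m}-p^{\otimes m}\|_{\rm TV}\ge c\min\Bigl(1,\frac{2^d\sqrt m}n\Bigr),\qquad1\le m\le n.
$$

*(ii) If $n\ge C3^d$, every feasible target with a $2$-balanced projection satisfies*
$$
\|\mu_{n,m}-p^{\otimes m}\|_{\rm TV}\ge c\min\Bigl(1,\frac{dm^2}{n^2}\Bigr),\qquad2\le m\le n.
$$

For (i) we take the target of Lemma 5. Lemma 1 confines $O$ to $O_0+2^d\mathbb Z$, and Proposition 1(iii) shows that the value $O_0$ dominates. The block then contains too many odd labels. Part (ii) detects the negative correlation that conditioning creates in each of the $d$ moments. The proofs are in §A5.

**Corollary 1** (Exact joint regime). *Let $Q$ be uniform, $k\ge Cd^7$ and $n\ge d^4$. Let $\Delta$ be the supremum of $\|\mu_{n,m}-p^{\otimes m}\|_{\rm TV}$ over feasible targets with a $2$-balanced projection. Along any sequence of $(n,m,k,d)$ with $n\to\infty$,*
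$$
\Delta\to0\quad\Longleftrightarrow\quad m/m^*\to0.
$$
*If $d\ge C$ and $n\le4^d/\sqrt d$, then $\Delta$ lies between two absolute positive multiples of $\min(1,2^d\sqrt m/n)$.*

*Proof.* Sufficiency follows from (4). The last assertion follows from (4) and Theorem 2(i).

For necessity, suppose that $m\ge\varepsilon m^*$ along a subsequence, where $0<\varepsilon\le1$. If $n\le4^d/\sqrt d$ along a further subsequence, then $d\to\infty$ and $\Delta\ge c\sqrt\varepsilon$ there. Otherwise $n/3^d\to\infty$, and eventually $m\ge\varepsilon n/\sqrt d\ge2$. Lemma 5 with $\rho=0$ supplies a target, and Theorem 2(ii) gives $\Delta\ge c\varepsilon^2$. $\square$

**Remark 2** (Size of the chart constant). In Theorem 2(i), take $k=\lceil Cd^7\rceil$, $n=2^d$ and $m=1$. The cell moments and the target are rational. The eigenvalues of the reduced Hessian lie between $1/\max_jp_j$ and $1/\min_jp_j$, so they all equal $k\{1+o(1)\}$. The bound in Theorem 3 of Polson and Zantedeschi (2025a) is then their chart constant times $O(d^{7/2}2^{-d/2})$, while the error is at least $c$. A constant valid at all feasible sample sizes must therefore be at least $c\,2^{d/2}d^{-7/2}$.

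Conversely, (4) bounds the error by $C2^{d/2}m/\sqrt n$. Over the charts and targets of Corollary 1, the worst constant is thus $2^{d/2}$ up to a power of $d$.

**Remark 3** (Collapse before localization). For the target of Theorem 2(i), Lemmas 1 and 5 give $|O-np_{\rm o}|\ge c\min(n,2^d)$ for every feasible sample. The Gaussian type law of Polson and Zantedeschi gives $O$ mean $np_{\rm o}$ and standard deviation at most $\sqrt n/2$. For $2^d\ll n\ll4^d$, fixed blocks therefore collapse although the Gaussian description of the type fails.

## 4 Refinement at Fixed Sample Size

The target in Theorem 2(i) depends on $n$ and $k$. We now fix the target $\alpha_i=1/(i+1)$ and let $Q$ be uniform. The projection on $[0,1)$ is then $Q$ itself, and $p=u$ on every chart. Let $\widetilde\mu_k$ be the law on $[0,1)$ obtained by spreading $\mu_{n,1}$ uniformly within the $k$ cells.

Polson and Zantedeschi connect their charts to the original space through the projected laws. They do not claim a direct approximation of the conditioned law on that space. Under exact conditioning, such an approximation can fail in total variation.

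**Theorem 3** (Persistence under refinement). *Let $\ell$ be prime, $0<\varepsilon<1$ and $\beta>1$. There are integers $W$ and $d_0$ with the following property. Let $d\ge d_0$, and let $n$ be coprime to $W$ with*
$$
\beta^d\le n<\ell^{\lfloor d/(\ell-1)\rfloor}.
$$
*Then there are integers $k_1<k_2<\cdots$, each dividing the next, such that on each of these charts the target $\alpha_i=1/(i+1)$ is feasible and*
$$
\mu_{n,1}\{j:\ell\mid j\}\ge1-\varepsilon.
$$
*Consequently $\liminf_i\|\widetilde\mu_{k_i}-\Pi\|_{\rm TV}\ge1-\varepsilon-1/\ell$ for every probability law $\Pi$ on $[0,1)$.*

For $\ell=2$ the range of sample sizes extends to $2^d$. For $\ell>1/\varepsilon$ and $\beta<\ell^{1/(\ell-1)}$, we obtain distance at least $1-2\varepsilon$ at sample sizes exponential in $d$. The proof, in §A6, chooses $k$ so that the forced residue count is close to $n$, and uses Lemma 3 to establish feasibility.

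**Remark 4** (Exactness is responsible). For the same target, replace $E$ by a window of radius $(2d/n)^{1/2}$ in orthonormal polynomial coordinates. By Markov's inequality this window has probability at least $1/2$. By (3), the relative entropy of the block law is at most $(\log2)/\lfloor n/m\rfloor$, whatever $d$ and $k>d$ may be.

## 5 Discussion

The two terms in (1) have different sources. The term $n/\sqrt d$ reflects the variance removed by fixing $d$ sums. The term $n^2/4^d$ reflects the coarseness of the lattice of feasible types in the parity direction. The reduced Hessian does not record the second effect. Our results are consistent with the fixed-chart limits of Polson and Zantedeschi, and they show how late those limits can begin.

Several questions remain. For $n>4^d/\sqrt d$ we identify the critical block size but not the exact order of the error. Charts with fewer than $Cd^7$ cells are not covered, and we have not tried to optimize that exponent or the constants. Unbalanced projections and unequal cells are also outside the present results.

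# Appendix

## Notation

| Symbol | Meaning | Defined at |
|---|---|---|
| $d,k,n,m$ | numbers of moments, cells, observations and predicted labels | §§1–2 |
| $u,\ p$ | uniform and projected cell laws | §2.1 |
| $E,\ \mu_{n,m}$ | moment event and predictive law | §2.1 |
| $O,\ p_{\rm o}$ | number of odd labels and their mass under $p$ | §§2.2, 3.2 |
| $\mathcal V_i,\ \mathcal V,\ r$ | enlarged spaces, with $\dim\mathcal V=r+1$ | §3.1 |
| $F,\ Y_t,\ \Sigma,\ G_t$ | enlarged statistic, its sum, covariance and Gaussian height | §3.1 |
| $R,\ H$ | truncation radius and truncated quadratic | §3.1 |
| $\bar F$ | $\Sigma^{-1/2}(F-p[F])$ | §A1 |
| $A,\ B$ | $6d\sqrt W$ and $A\sqrt b$ | §A1 |

## A1 Proof of Lemma 2 (Nearly Integer Functions)

For an interval $I$ of integers, put $\|f\|_I^2=|I|^{-1}\sum_{j\in I}f(j)^2$, and write $\|f\|=\|f\|_{[k]}$. Let $A=6d\sqrt W$.

**Lemma A1** (Polynomial inequalities). *Suppose $|I|\ge24Wd^2$, and let $J$ be the real interval spanned by $I$ and its two neighbours. Let $f\in\mathcal V_2$, and let $\tilde f$ be the polynomial that agrees with $f$ on a given class modulo $W$. Then, on $J$,*
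$$
|\tilde f|\le A\|f\|_I,\qquad|\tilde f'|\le2d^2A\|f\|_I/|I|.
$$

*Proof.* Let $S=\max_J|\tilde f|$. Markov's inequality for polynomials gives $|\tilde f'|\le2d^2S/|I|$ on $J$. Hence $|\tilde f|\ge S/2$ on a subinterval of $J$ of length $|I|/(4d^2)$. This subinterval contains at least $|I|/(4Wd^2)-3\ge|I|/(8Wd^2)$ points of $I$ in the given class. Thus $\|f\|_I^2\ge S^2/(32Wd^2)$. $\square$

For $b$-balanced $p$, put $B=A\sqrt b$ and $\bar F=\Sigma^{-1/2}(F-p[F])$. Lemma A1 gives
$$
\max_{[k]}|f|\le B\,p[f^2]^{1/2}\quad(f\in\mathcal V_2),\qquad\max_{[k]}|\bar F|\le B.\tag{A1}
$$

We now prove Lemma 2, writing $\delta=\delta_i$.

*Step 1: a good starting point.* Some $j_0\in[k]$ satisfies $\|\langle f\rangle\|_I^2\le2\delta^2$ for every interval $I\subset[k]$ containing it. Otherwise, intervals violating this bound would cover $[k]$. A minimal subcover covers each point at most twice, which would give $2\sum_{[k]}\langle f\rangle^2>2\delta^2k$.

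*Step 2: local structure.* Take an interval $I_0\subset[k]$ of $24Wd^2$ points containing $j_0$. On $I_0$, write $f$ as an integer plus a remainder $g$ with $|g|=\langle f\rangle$. Since $P_1(T)f=0$, the number $P_1(T)g(j)$ is an integer wherever it is defined.

By Parseval's identity, the coefficient vector of $P_1$ has Euclidean norm at most $2^{M+1}\gamma^d$. Cauchy–Schwarz therefore gives $|P_1(T)g(j)|\le C\gamma^dd\,\delta<1$. So $g$ satisfies the recurrence on $I_0$ and extends to a member of $\mathcal V_1$. The function $f-g\in\mathcal V_1$ is integer-valued at $\deg P_1$ consecutive points, and hence everywhere.

*Step 3: continuation.* Suppose that $|g|=\langle f\rangle$ on an interval $I$ with $I_0\subset I\subset[k]$. By Step 1 and Lemma A1, $|g|\le\sqrt2A\delta<1/2$ at both neighbours of $I$. As $f-g$ is integer-valued, $|g|=\langle f\rangle$ there too. By induction the identity holds on $[k]$. This settles $i=1$.

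*Step 4: the smaller space.* If $i=0$, then $P_0(T)g=P_0(T)(g-f)$ is an integer-valued member of $\mathcal V_1$. For $0\le j<k-d-W$, the derivative bound in Lemma A1 gives
$$
|P_0(T)g(j)|\le2^d\cdot2Wd^2A\delta_0/k<1.
$$
Thus $P_0(T)g$ vanishes at $\deg P_1$ consecutive points, and hence everywhere. So $g\in\mathcal V_0$. $\square$

## A2 Proof of Lemma 3 (Local Bounds)

Let $\varphi(\theta)=p[e^{2\pi i\theta\cdot F}]$ and $\sigma(\theta)^2=\theta^\top\Sigma\theta$. The matrix $\Sigma$ is nonsingular, because $F(0)=0$ and $F(1),\dots,F(r)$ are the unit vectors.

*Step 1: a mean value.* We claim that
$$
\int_{[0,1)^r}|\varphi|^{2s}\le e^\Theta(\det\Sigma)^{-1/2}.\tag{A2}
$$
Here $s=0$ and $\Theta=Cd^3$ if $k\le2^d$. If $k>2^d$, then $s=30d^2$ and $\Theta=\exp\{C\log^2(2d)\}$.

Suppose that $k\le2^d$. The coefficients of $P_0$ and of $P_1$ have absolute sum at most $2^{d+1}$. The recurrence gives $|f_i(j)|\le e^{Cd^2}$ for $0\le j<W(d+1)$. Newton interpolation on each class then gives $|f_i|\le(d+1)2^dk^de^{Cd^2}$ on $[k]$. By Hadamard's inequality, $\det\Sigma\le e^{Cd^3}$. This proves (A2) in this case, and the last assertion of the lemma.

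Suppose that $k>2^d$, so that $\mathcal V=\mathcal V_0$. Let $J_{s,d}(k)$ count the pairs of $s$-tuples from $[k]$ with equal power sums of orders $1,\dots,d$. Theorem 1.2 of Steiner (2019) states that
$$
J_{s,d}(k)\le C_d^*\,k^{2s-d(d+1)/2}
$$
for $d\ge3$, $s\ge\frac52d^2+d$ and $k\ge s^{10}$. His explicit constant satisfies $\log\log C_d^*=O\{\log^2(2d)\}$.

For $s=30d^2$, a bound of this form holds for all $d$ and $k$. When $k<s^{10}$, use $J_{s,d}(k)\le k^{2s}$. When $d<3$, use $J_{s,d}(k)\le(2sk^{d+1}+1)J_{s,d+1}(k)$ once or twice.

The integral in (A2) is the probability that two independent copies of $Y_s$ agree. It is therefore at most $(b/k)^{2s}J_{s,d}(k)$. The functions $j,\dots,j^d$ and the indicators of the nonzero classes modulo $W$ are obtained from $F$ by a nonsingular integer matrix. Hadamard's inequality for their covariance matrix gives $\det\Sigma\le k^{d(d+1)}$, and (A2) follows.

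*Step 2: the major arc.* Let $\mathfrak M=\{\theta:\sigma(\theta)\le c_1/B\}$, where $c_1<1/4$ is a small absolute constant. This set injects into $\mathbb R^r/\mathbb Z^r$. Indeed, by (A1), the difference $\theta$ of two of its points gives a function $\theta\cdot F$ with oscillation less than one on $[k]$. This is impossible for $\theta\in\mathbb Z^r\setminus\{0\}$.

On $\mathfrak M$, Taylor expansion and (A1) give
$$
\varphi(\theta)e^{-2\pi i\theta\cdot p[F]}=\exp\{-2\pi^2\sigma^2+O(B\sigma^3)\},\qquad|\varphi(\theta)|\le e^{-\pi^2\sigma^2}.
$$
We have $\int_{\mathbb R^r}e^{-2\pi^2t\sigma^2}d\theta=G_t$. For a large constant $C_1$,
$$
\int_{t\sigma^2>C_1d}e^{-\pi^2t\sigma^2}d\theta\le e^{-\pi^2C_1d/2}\,2^rG_t\le G_t/10.
$$
Where $t\sigma^2\le C_1d$, the error $tB\sigma^3$ is at most $Cd^{5/2}t^{-1/2}$, which is small by (2).

*Step 3: the minor arcs.* Given $\theta$, choose a real $\xi$ such that $f=\theta\cdot F-\xi$ satisfies $|\varphi(\theta)|=p[\cos2\pi f]$. Then
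$$
|\varphi(\theta)|\le1-(8/b)\,u[\langle f\rangle^2].
$$
Let $\delta=\delta_i$, where $\mathcal V=\mathcal V_i$. If $u[\langle f\rangle^2]\le\delta^2$, take $g$ from Lemma 2 and write $g-g(0)=\theta'\cdot F$. Then $\theta-\theta'\in\mathbb Z^r$ and $\sigma(\theta')\le\sqrt b\,\delta\le c_1/B$.

Hence $|\varphi|\le e^{-8\delta^2/b}$ off the image of $\mathfrak M$ in the torus. Since $t-2s\ge n/4$, (A2) bounds the integral of $|\varphi|^t$ there by
$$
G_t\exp(-2\delta^2n/b+\Theta+Cd\log n).\tag{A3}
$$

If $\delta=\delta_1$ or $k>2^d$, then (2) gives $\delta^2n\ge cd^{-6}n^{1/3}\ge n^{1/4}$, while $\Theta+Cd\log n\le n^{1/5}$. In the remaining case, $k\le2^d$, $\delta=ck/(d^32^d)$ and $n=z4^d/d^4$ with $z\ge1$. Then $\delta^2n\ge cC_0^2zd^4$, while $\Theta+Cd\log n\le Czd^3$. In both cases (A3) is at most $G_t/10$ when $C_0$ is large.

Fourier inversion now gives
$$
\max_y\mathbb P(Y_t=y)\le2G_t,\qquad\mathbb P(Y_t=t\,p[F])\ge G_t/2\ \text{ if }t\,p[F]\in\mathbb Z^r.\tag{A4}
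$$

*Step 4: tilting.* Let $p_\lambda=p\,e^{\lambda\cdot\bar F-\psi(\lambda)}$ be the exponential tilt of $p$, with $|\lambda|\le3R/\sqrt t$. Put $\eta=BR/\sqrt t$. By (2), both $r\eta$ and $R^2\eta$ are small.

Since $p_\lambda/p=e^{O(\eta)}$, the law $p_\lambda$ is $2b$-balanced, and the eigenvalues of $\operatorname{Cov}_{p_\lambda}\bar F$ are $e^{O(\eta)}$. So tilting changes $G_t$ by a bounded factor, and $t\psi(\lambda)=t|\lambda|^2/2+O(1)$. Consequently
$$
\mathbb P(Y_t=y)=\mathbb P_\lambda(Y_t=y)\exp\{t|\lambda|^2/2-\sqrt t\,\lambda\cdot w+O(1)\}.
$$

For the upper bound, take $\sqrt t\lambda$ in the direction of $w$, with length $\min(|w|,R)$, and apply (A4) to $p_\lambda$.

For the lower bound, let $|w|\le R$. The convex function $t\psi(\lambda)-\sqrt t\lambda\cdot w$ vanishes at zero and is positive on the sphere $|\lambda|=3R/\sqrt t$. It therefore has an interior minimizer, at which $t\,p_\lambda[F]=y$. There the exponent is at least $-|w|^2/2-O(1)$, and (A4) applies again. $\square$

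## A3 Proofs of Lemmas 4 and 5 (Corrections)

### A3.1 Proof of Lemma 4

We round one level at a time, as in nearest-plane rounding for lattices, and spread each rounding error over a long interval.

By compatibility, $np=\nu-(1-x)^{d+1}G$ with $\nu\in\mathbb Z[x]$ and $G\in\mathbb R[x]$. Put $\Phi=1+x+\dots+x^{W-1}$. For $0\le i\le d$, let
$$
L_i=\Bigl\lfloor\frac k{2W(i+1)}\Bigr\rfloor\ge2,\qquad D_i=\frac1{L_i}\sum_{l=0}^{L_i-1}x^{Wl}.
$$
Then $D_i\equiv1$ modulo $\Phi$.

Modulo $\Phi$, any real polynomial is an integer polynomial plus a polynomial $g$ of degree less than $W-1$ with coefficients in $[-\frac12,\frac12]$. Subtract the integer polynomial and $gD_i^{i+1}$, and divide by $\Phi$. Starting from $G$ and doing this for $i=0,\dots,d$ in turn, we obtain
$$
G=G'+\sum_{i=0}^dg_i\Phi^iD_i^{i+1}+\Phi^{d+1}G'',\qquad G'\in\mathbb Z[x],\quad G''\in\mathbb R[x].
$$
Define
$$
v=(1-x)^{d+1}\sum_{i=0}^dg_i\Phi^iD_i^{i+1}=\sum_{i=0}^dL_i^{-i}(1-x)^{d+1-i}(1-x^{WL_i})^ig_iD_i.
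$$
The first expression shows that $v$ annihilates $\mathcal P$. The second shows that $\deg v\le d+k/2<k$ and that
$$
|v_j|\le2^dW\sum_{i=0}^dL_i^{-i-1}\le2^dW\sum_{i\ge0}\frac{4W(i+1)}{k\,2^i}=\frac{16W^22^d}k.
$$
Finally, $np+v=\nu-(1-x)^{d+1}G'-P_2G''$. The first two terms have integer coefficients, and the last annihilates $\mathcal V_2$. $\square$

### A3.2 Proof of Lemma 5

Let $\chi$ equal $1$ on odd integers and $-1$ on even ones. For $f\in\mathcal P$, pair consecutive labels and use Lemma A1 to get $|u[\chi f]|\le Cd^3\|f\|/k$. The projection $\chi_0$ of $\chi$ onto $\mathcal P$ in $L^2(u)$ therefore satisfies $\max_{[k]}|\chi_0|\le Cd^4/k\le1/2$. Put $\chi_1=\chi-\chi_0$. Then $|\chi_1|\le3/2$ on $[k]$, and $u[\chi\chi_1]\ge3/4$.

The vector $\nu_j=\{n+\rho\chi_1(j)\}/k$ is nonnegative and agrees with $nu$ on $\mathcal P$. Consider the polytope of vectors that agree with $\nu$ on $\mathcal V_2$ and have $j$th coordinate in $[\lfloor\nu_j\rfloor,\lceil\nu_j\rceil]$. A vertex has at most $W(d+1)$ noninteger coordinates. Round these up or down, preserving the total $n$, to obtain a count vector $N$. This is our sample.

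By Lemma A1, $|(N-\nu)[f]|\le Cd^2\|f\|$ on $\mathcal V_2$. Hence there is $g\in\mathcal V_2$ such that $(N-\nu)[f]=u[gf]$ on $\mathcal V_2$, with $\|g\|\le Cd^2$ and $\max_{[k]}|g|\le Cd^3$.

In an orthonormal basis of the centred polynomials in $L^2(u)$, the law $N/n$ has a mean vector $z$ with $|z|\le Cd^2/n$. Let $\psi$ be the cumulant function of this basis under $u$. Since $A|z|$ is small, $\psi(\lambda)\ge0.4|\lambda|^2$ for $|\lambda|\le3|z|$. The minimizer of $\psi(\lambda)-\lambda\cdot z$ therefore lies in this ball. It is the tilt defining $p$, so $|kp_j-1|\le Cd^3/n$.

Set
$$
v_j=\nu_j+g(j)/k-np_j=\{\rho\chi_1(j)+O(d^3)\}/k.
$$
Then $np+v$ agrees with $N$ on $\mathcal V_2$, and $v$ annihilates $\mathcal P$. If $\rho\ge C_0d^3$, then $|v_j|\le2\rho/k$ and $O_0-np_{\rm o}=v[\chi]/2\in[\rho/4,\rho]$. $\square$

## A4 Proof of Proposition 1 (Cost of a Correction)

*Step 1: the probability of $E$.* Let $p'=p+v/n$ and $y_0=n\,p'[F]\in\mathbb Z^r$. Then $|p'/p-1|\le b\rho/n\le1/2$, and $\{Y_n=y_0\}\subset E$. Write $\mathbb P'$ for sampling from $p'$. Lemma 3 and the inequality $\operatorname{Cov}_{p'}F\le\frac32\Sigma$ give $\mathbb P'(Y_n=y_0)\ge e^{-Cd}G_n$.

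Let $\mu'$ be the law of $Z_1$ under $\mathbb P'(\,\cdot\mid Y_n=y_0)$. By Lemma 3, the conditional law of $\lfloor n/2\rfloor$ labels has density at most $C2^{r/2}$ with respect to the product of $p'$. Inequality (3), applied to this law, and Pinsker's inequality give $\|\mu'-p'\|_{\rm TV}\le C\sqrt{d/n}$.

The function $L=\log(p'/p)$ satisfies $|L|\le C\rho/n$ and $p'[L]\le C\rho^2/n^2$. Hence
$$
n\mu'[L]\le C\bigl(\rho^2/n+\rho\sqrt{d/n}\bigr)\le C(\rho^2/n+d).
$$
By a change of measure and Jensen's inequality,
$$
\mathbb P(E)\ge\mathbb P'(Y_n=y_0)\,e^{-n\mu'[L]}\ge G_ne^{-C(\rho^2/n+d)}>0.\tag{A5}
$$

*Step 2: part (i).* The density of $\mu_{n,m}$ with respect to $p^{\otimes m}$ is a ratio with denominator $\mathbb P(E)$. The numerator is the probability that $n-m$ labels have prescribed power sums.

If $k\le2^d$, bound the numerator by one and use $\det\Sigma\le e^{Cd^3}$. If $k>2^d$, then $Y_{n-m}$ is determined by the power sums and the $W$ residue counts, so the numerator is at most $C(n+1)^WG_{n-m}$. In both cases the numerator is at most $G_n\exp\{C(d^3+d\log n)\}$. With (A5), this proves (i).

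*Step 3: a second moment.* In this step and the next, assume $n\ge4^d/d^4$. Then $\mathcal V=\mathcal V_0$ and $\rho^2/n\le Cd^4$. Put $w=n^{-1/2}\sum_{l\le n}\bar F(Z_l)$.

The event $E$ imposes $d$ independent integer linear conditions on $Y_n\in\mathbb Z^{d+W-1}$. It therefore has the form $\{w\in w_0+\Lambda\}$, where $\Lambda$ is a lattice of rank $W-1$ and $w_0=v[\bar F]/\sqrt n$ corresponds to $y_0$. Since $|v_j|\le b\rho p_j$, we have $|w_0|\le b\rho/\sqrt n$. In particular, $s_0=2(|w_0|+1)\le R$.

Let $N_0$ be the number of points of $\Lambda$ in the closed unit ball. Lemma 3 gives $\mathbb P(E)\ge cG_nN_0e^{-s_0^2/8}$. A set of diameter at most one contains at most $N_0$ points of $w_0+\Lambda$. By covering, at most $C(s+2)^WN_0$ points of this coset have norm below $s+1$.

For $s\ge s_0$ we have $H(s)\ge ss_0/2$. The upper bound of Lemma 3 then gives
$$
\mathbb P(s\le|w|<s+1\mid E)\le C(s+2)^We^{s_0^2/8-ss_0/2}\le C(s+2)^We^{-3s/4}.
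$$
Summing over $s=s_0,s_0+1,\dots$, we obtain
$$
\mathbb E(|w|^2\mid E)\le C(1+\rho^2/n).\tag{A6}
$$

*Step 4: part (ii).* Put $\tau=m/n\le1/(2\sqrt d)$. Fix a value $y$ of $Y_n$ in $E$ with $|w|\le R/2$. Write $\mathbb E_y$ for expectation given $Y_n=y$. Let $\kappa_y$ be the relative entropy, with respect to $p^{\otimes m}$, of the first $m$ labels under this conditioning. With $w'=(n-m)^{-1/2}\sum_{l>m}\bar F(Z_l)$, Lemma 3 gives
$$
\kappa_y\le C-\tfrac r2\log(1-\tau)+\tfrac12|w|^2-\mathbb E_yH(|w'|).\tag{A7}
$$

Given the type, the last $n-m$ labels are a sample without replacement. Thus $w'=\sqrt{1-\tau}\,w+\zeta$, where $\mathbb E_y\zeta=0$ and
$$
\mathbb E_y|\zeta|^2=\frac m{n-1}\Bigl(\mathbb E_y|\bar F(Z_1)|^2-\frac{|w|^2}n\Bigr).
$$
The expectation of a convex function of a sample sum is no larger without replacement than with replacement (Hoeffding, 1963, Theorem 4). Applied to each coordinate, this gives $\mathbb E_y|\zeta|^4\le Cr^2B^4$. Therefore
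$$
\mathbb E_y(|w'|-R)_+^2\le\mathbb E_y(|\zeta|-R/2)_+^2\le4R^{-2}\,\mathbb E_y|\zeta|^4\le C.
$$

We may thus replace $H(|w'|)$ by $|w'|^2/2$ in (A7). Using $-\log(1-\tau)\le\tau+\tau^2$, we find
$$
\kappa_y\le C+\tfrac12r\tau^2+\tau|w|^2+\tfrac\tau2\bigl\{r-\mathbb E_y|\bar F(Z_1)|^2\bigr\}.
$$
Here $r\tau^2\le C$. Also $p[|\bar F|^2]=r$, so (A1), (3) and Pinsker's inequality bound the term in braces by $B^2\sqrt{\kappa_y/m}$. By (2), this is at most $\sqrt{\kappa_y}$. It follows that $\kappa_y\le C(1+\tau|w|^2)$.

By (A6), the remaining values of $Y_n$ have conditional probability $\eta\le Cd^4/R^2$. By (i), the block law given these values has density at most $e^K/\eta$. Convexity of relative entropy now gives
$$
D_{\rm KL}(\mu_{n,m}\|p^{\otimes m})\le C\{1+\tau\,\mathbb E(|w|^2\mid E)\}+\eta K+\eta\log(1/\eta).
$$
Since $K\le C(d^4+d\log n)$ and $R=n^{1/10}$, the last two terms are bounded. Together with (A6), this proves (ii).

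*Step 5: part (iii).* Suppose that $n\ge4^d/d^4$. The indicator of the odd integers belongs to $\mathcal V_0$ and has variance at most one. Thus $(O-np_{\rm o})^2\le n|w|^2$, and (A6) applies.

Otherwise, put $m=\lfloor n/2\rfloor$ and $X=m^{-1/2}\sum_{l\le m}(\mathbf 1\{Z_l\text{ odd}\}-p_{\rm o})$. Hoeffding's inequality gives $\mathbb Ee^{X^2}\le3$ under $p^{\otimes m}$. By (i) and Jensen's inequality, $\mathbb E(X^2\mid E)\le K+\log3$. The sample consists of two such blocks and at most one further label. Hence
$$
\mathbb E\{(O-np_{\rm o})^2\mid E\}\le Cn(K+1)\le C(\rho^2+nd^3)\le C(\rho^2+4^d/d).\qquad\square
$$

## A5 Proof of Theorem 2 (Lower Bounds)

### A5.1 The Parity Bound

Let $\varepsilon\le1/10$ be a small absolute constant, chosen below. The constants in the estimates that follow do not depend on it. Assume that $d$ is large in terms of $\varepsilon$, and that $d^4\le n\le\varepsilon^44^d$.

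Take the target of Lemma 5 with $\rho=\varepsilon\min(n,2^d)$. Then $\rho\ge C_0d^3$, $\max_j|kp_j-1|\le d^4/(10n)$ and $\sqrt n\le\varepsilon\rho$. We claim that
$$
\mathbb E(|O-O_0|\mid E)\le C\varepsilon\rho.\tag{A8}
$$
If $n<2^d$, then $O=O_0$ on $E$ by Lemma 1. If $n\ge2^d$, Proposition 1 applies with $b=2$ and correction size $2\rho$. For $d\ge\varepsilon^{-2}$, part (iii) gives $\mathbb E\{(O-O_0)^2\mid E\}\le C\rho^2$. By Lemma 1, $|O-O_0|\le2^{-d}(O-O_0)^2$ on $E$, which proves (A8).

Put $p_1=O_0/n$. Both $p_{\rm o}$ and $p_1$ lie in $[\frac14,\frac34]$. Given $O$, the number of odd labels in the block is hypergeometric. Its total-variation distance from ${\rm Bin}(m,O/n)$ is at most $4m/n$ (Diaconis and Freedman, 1980, Theorem 4), and $4m/n\le4\varepsilon\sqrt m\rho/n$. By Pinsker's inequality,
$$
\|{\rm Bin}(m,O/n)-{\rm Bin}(m,p_1)\|_{\rm TV}\le2\sqrt m\,|O-O_0|/n.
$$
By (A8), the law of the odd count under $\mu_{n,m}$ is therefore within $C\varepsilon\sqrt m\rho/n$ of ${\rm Bin}(m,p_1)$.

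Suppose that $m\le(n/\rho)^2$, and let $i=\lfloor(m-1)p_{\rm o}\rfloor$. For $t\in[p_{\rm o},p_1]$ we have $t-p_{\rm o}\le m^{-1/2}$, so Stirling's formula gives
$$
\frac{\partial}{\partial t}\mathbb P\{{\rm Bin}(m,t)>i\}=m\,\mathbb P\{{\rm Bin}(m-1,t)=i\}\ge c\sqrt m.
$$
Since $p_1-p_{\rm o}\ge\rho/(4n)$, we conclude that
$$
\|\mu_{n,m}-p^{\otimes m}\|_{\rm TV}\ge(c/4-C\varepsilon)\sqrt m\,\rho/n.
$$
Choose $\varepsilon$ so that the bracket is positive. For $m>(n/\rho)^2$, use the fact that the distance is nondecreasing in $m$. This proves (i).

### A5.2 The Variance Bound

Let $\xi$ be the vector of $d$ orthonormal centred polynomials in $L^2(p)$, and put $g_{ll'}=\xi(Z_l)\cdot\xi(Z_{l'})$. By (A1), $|g_{ll'}|\le B^2$. We use the test statistic
$$
S=\sum_{l,l'\le m,\ l\ne l'}g_{ll'}.
$$
Under $p^{\otimes m}$ it has mean zero and second moment $2m(m-1)d$. The expectations below are conditional on $E$.

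For $n\ge C3^d$ we have $B^4\le n$, and (4) gives $\|\mu_{n,2}-p^{\otimes2}\|_{\rm TV}\le1/(2B^4)$. Hence $\mathbb Eg_{11}\ge d/2$, and
$$
x=\mathbb Eg_{12}^2\le2d,\qquad y=\mathbb Eg_{11}g_{22}\le2d^2,\qquad z=\mathbb Eg_{11}^2\le n.
$$
On $E$, every row of the $n\times n$ array $(g_{ll'})$ sums to zero. Exchangeability then gives, in turn,
$$
\mathbb Eg_{12}=-\frac{\mathbb Eg_{11}}{n-1},\qquad\mathbb Eg_{12}g_{13}=\frac{z/(n-1)-x}{n-2},\qquad\mathbb Eg_{12}g_{33}=\frac{z/(n-1)-y}{n-2},
$$
$$
\mathbb Eg_{12}g_{34}=\frac{2x+y-3z/(n-1)}{(n-2)(n-3)}.
$$
Put $\tau=m/n$, and write $(m)_i$ for the falling factorial. For $m\ge2$ we obtain $|\mathbb ES|\ge m\tau d/4$ and
$$
\mathbb ES^2=2(m)_2\,x+4(m)_3\,\mathbb Eg_{12}g_{13}+(m)_4\,\mathbb Eg_{12}g_{34}\le Cm^2d(1+\tau^2d).
$$

For any two laws $\mu$ and $\mu'$, Cauchy–Schwarz gives
$$
(\mu[S]-\mu'[S])^2\le2\|\mu-\mu'\|_{\rm TV}\,(\mu[S^2]+\mu'[S^2]).
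$$
The distance in (ii) is therefore at least $c\tau^2d/(1+\tau^2d)$. $\square$

## A6 Proof of Theorem 3 (Persistence under Refinement)

In §3.1, choose $\gamma>1$ with $\gamma^3<\beta$, and take $W$ divisible by $\ell$. The proofs of Lemmas 2 and 3 hold for these choices. Put $b=\max(4/\varepsilon,2W)$. For large $d$ we have $n\ge C_0\gamma^{3d}$, and there is an integer $n_0\equiv n\pmod W$ with $(1-\varepsilon)n\le n_0\le(1-\varepsilon/2)n$.

*Step 1: the charts.* Choose a positive integer $k_0$ with $n_0k_0\equiv n\pmod{W^{d+1}}$, and with $k_0\equiv1$ modulo each prime up to $d+1$ that does not divide $W$. Put $k_i=k_0\{1+W^{d+1}(d+1)!\}^i$. Each $k=k_i$ satisfies
$$
k\equiv1\pmod W,\qquad\gcd\{k,(d+1)!\}=1,\qquad W^{d+1}\mid n-n_0k.
$$
We discard finitely many terms whenever $k$ needs to be large.

*Step 2: a signed integer solution.* The Taylor polynomial of degree $d$ of $u$ at $1$ is
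$$
G=\sum_{i=0}^d\frac1k\binom k{i+1}(x-1)^i.
$$
It has integer coefficients, because $(i+1)\binom k{i+1}=k\binom{k-1}i$ and $k$ is coprime to $i+1$. With $\Phi=1+x+\dots+x^{W-1}$, put
$$
\nu=n_0k\,u+\frac{n-n_0k}{W^{d+1}}\bigl\{W^{d+1}-(W-\Phi)^{d+1}\bigr\}G\ \in\mathbb Z[x].
$$
Since $1-x$ divides $W-\Phi$, we have $\nu\equiv nu$ modulo $(1-x)^{d+1}$.

Modulo $1-x^W$, we have $(W-\Phi)^{d+1}\equiv W^d(W-\Phi)$, $\ \Phi G\equiv\Phi$ and $ku\equiv1+(k-1)\Phi/W$. Therefore
$$
\nu\equiv n_0+(n-n_0)\Phi/W\pmod{1-x^W}.
$$
So $\nu$ has the required power sums, and it places mass at least $n_0$ on the multiples of $W$.

*Step 3: an actual sample.* Let $\omega(j)=(n_0/n)W\,\mathbf 1\{W\mid j\}+1-n_0/n$, which lies in $[\varepsilon/2,W]$. As a basis of $\mathcal V_0$, take the functions $(j/k)^i$ for $0\le i\le d$, together with a fixed basis of the $W$-periodic functions of mean zero.

Let $k\to\infty$ with $n$ and $d$ fixed. For each basis function $f$, Step 2 gives $u[\omega f]-\nu[f]/n\to0$. The Gram matrix of the basis in $L^2(u)$ converges to a nonsingular block-diagonal matrix. Hence there are functions $g\in\mathcal V_0$, with $\max_{[k]}|g|\to0$, such that $p'_j=\{\omega(j)+g(j)\}/k$ satisfies $n\,p'[f]=\nu[f]$ for all $f\in\mathcal V_0$.

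For large $k$ the law $p'$ is $b$-balanced, $\mathcal V=\mathcal V_0$, and $n\,p'[F]\in\mathbb Z^r$. Lemma 3, applied to $p'$ with $w=0$, yields a sample whose count vector agrees with $\nu$ on $\mathcal V_0$. This sample lies in $E$ and has at least $n_0$ labels divisible by $\ell$.

*Step 4: conclusion.* Since $n<\ell^{\lfloor d/(\ell-1)\rfloor}$, Lemma 1 shows that all samples in $E$ have the same number of labels divisible by $\ell$. By exchangeability, $\mu_{n,1}\{j:\ell\mid j\}\ge n_0/n\ge1-\varepsilon$.

Let $S_k$ be the union of the cells whose labels are divisible by $\ell$. For every integrable $f$ we have $\int_{S_k}f\to\ell^{-1}\int f$, by approximation with continuous functions. Given $\Pi$, remove from $S_k$ a Lebesgue-null set carrying the singular part of $\Pi$. The resulting set has mass at least $1-\varepsilon$ under $\widetilde\mu_k$, and at most $1/\ell+o(1)$ under $\Pi$. $\square$
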